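# Back Door partitions of Bayesian Networks: what is gained by conditioning on events?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thwaites' Back Door theorem for Chain Event Graphs replaces Pearl's blocking set of variables by a partition of the sample space into events. We ask what this gains on an ordinary finite-state Bayesian Network, with no context-specific structure, when a single ancestor $X$ of the outcome is set to a fixed function $g$ of its non-descendants. We characterise all partitions for which the Back Door formula holds throughout the model, including those whose cells depend on the treatment and its consequences. Every such partition can be replaced by one with no more cells which depends only on non-descendants of $X$, and which is observable if the original is. For constant $g$, it follows that partitions identify no more effects than blocking sets and need just as many cells. For general $g$ they identify strictly more: an observable partition exists exactly when the level sets of $g$ can be tiled by strata of observed blocking sets. We also find the Back Door partition of least asymptotic variance.

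*Keywords:* Back Door partition; Bayesian Network; Causal identifiability; Chain Event Graph; Functional manipulation

## 1. Introduction

This paper concerns the choice between adjusting for variables and adjusting for events. Pearl's Back Door theorem [7] computes the effect of a manipulation by averaging over the values of a blocking set of variables in a Bayesian Network (BN). Working with the Chain Event Graph (CEG) of [13], Thwaites [15] averages instead over the cells of a partition of the sample space. Any partition which gives the right answer is called a *Back Door partition*, and its cells may lie downstream of the manipulation.

The benefit is clear for asymmetric problems. But every finite BN is also a CEG, and it has far more partitions than it has sets of variables. Suppose, for instance, that a drug has been given to some patients and that no set of recorded variables blocks the confounding. An analyst might group the untreated patients by one test result and the treated patients by another, or let the grouping depend on who recovered. Each group might be biased while the biases cancel in the sum. Could such a grouping identify the effect of treating everyone? Where a blocking set does exist, could it use fewer groups, or give a more precise estimate?

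For sets of variables these matters are well understood. Validity was characterised in [12,8], and there are algorithms for finding valid sets of least cost [17]. The most precise set in a fully observed graph was found in [5,9], and treatment rules were considered in [14], using sets which contain all the arguments of the rule. Less is known about events. The conditions of [15] are only sufficient. Christgau and Hansen [1] compare the precision obtained from certain functions of pre-treatment variables. Garrabrant et al. [3,4] characterise conditional independence between arbitrary functions of the variables, but the Back Door formula is a single equation which asserts no independence. Freni et al. [2] study the verification of a given formula. We know of no earlier description of all the Back Door partitions of a BN.

We give one here, for finite BNs in which one ancestor of the outcome is set to a function of its non-descendants. Valid partitions which depend on the treatment do exist, but we show that they are never needed. This settles the questions above: for the basic *Do* intervention events do not improve on variables in identification or in number of cells, while for functional manipulations they give a gain which can be described exactly.

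Section 2 fixes the setting. Section 3 contains the characterisation and the replacement theorem, and Section 4 draws the consequences. Section 5 discusses the limits of the results. The longer proofs are in Appendix A.

## 2. Definitions and notation

Let $\mathcal G$ be a DAG on finitely many variables, each with a fixed finite state space of size at least two. We count a variable among its own ancestors and descendants.

**Definition 1** (*CEG of a BN*). The CEG of $\mathcal G$ has one root-to-sink path for each *configuration* $v$ of the variables. It has one stage $(V,a)$ for each variable $V$ and each vector $a$ of values of the parents of $V$. The primitive probabilities $\theta_V(s\mid a)$ are constrained only to sum to one at each stage. Those belonging to $V$ form the *table* of $V$.

We write $\theta_V(v)$ for the entry of the table of $V$ used by $v$, and $\theta_B(v)=\prod_{V\in B}\theta_V(v)$ for a set $B$ of variables. An event $\Lambda$ is a set of configurations, with probability $\pi(\Lambda)=\sum_{v\in\Lambda}\prod_V\theta_V(v)$.

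After eliminating one probability at each stage, $\pi(\Lambda)$ is a polynomial of degree at most one in each table. Its irreducible factors therefore involve the tables of disjoint sets of variables. The idea of studying an event through these factors is taken from [3].

**Definition 2** (*Blocks*). The *blocks* of a non-empty event $T$ are the sets of variables belonging to the irreducible factors of $\pi(T)$. Their union is $A(T)$. For a block $B$ we put $T_B=\{v_B: v\in T\}$. An *outside parent* of $B$ is a variable outside $B$ with a child in $B$.

**Lemma 1** (*Block structure*). *Let $T$ be a non-empty event.*

(a) *$A(T)$ contains all ancestors of its members, and every variable which is constant on $T$.*

(b) *Every outside parent of a block is constant on $T$.*

(c) *$T=\{v: v_B\in T_B\text{ for every block }B\}$, and the irreducible factors of $\pi(T)$ are*
$$h_B=\sum_{t\in T_B}\theta_B(t),$$
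*where the outside parents take their constant values.*

(d) *Even up to a scalar, $h_B$ determines $B$, $T_B$ and these constant values. If $h_B$ divides $\sum_{t\in T_B}c_t\theta_B(t)$, with real $c_t$, then all the $c_t$ are equal.*

A proof is given in Appendix A.

### 2.1. Manipulations and partitions

Fix distinct variables $X$ and $Y$, with $X$ an ancestor of $Y$, and let $\Lambda_y$ be the event $Y=y$. The *covariates* are the non-descendants of $X$. The *mediators* are the variables other than $X$ on directed paths from $X$ to $Y$, including $Y$.

We consider the manipulation $Do\,X=g$, where $g$ is a fixed function of the covariates. In the language of [15] this is a singular manipulation to the event
$$\Lambda_g=\{v: v_X=g(v)\}.$$
A constant $g$ gives the basic *Do* intervention.

Let $O$ be the set of covariates which are parents of mediators. Let $\rho_x(o)$ be the probability that $Y=y$ when $X=x$, $O=o$ and the mediators are drawn from their tables. The effect of the manipulation is
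$$\pi(\Lambda_y\,\|\,\Lambda_g)=\sum_u\pi(u)\,\rho_{g(u)}(u_O).$$

Some variables may be hidden, but $X$, $Y$ and the arguments of $g$ are observed. A partition is *observable* if membership of its cells does not depend on the hidden variables. These assumptions remain in force throughout Sections 3 and 4.

**Definition 3** (*Back Door partition* [15]). A partition $\{\Lambda_z\}$, each of whose cells meets $\Lambda_g$, is a *Back Door partition* if
$$\pi(\Lambda_y\,\|\,\Lambda_g)=\sum_z\pi(\Lambda_y\mid\Lambda_g,\Lambda_z)\,\pi(\Lambda_z)\tag{2.1}$$
for all positive $\theta$.

There are finitely many partitions, and (2.1) is a rational identity. So for almost every $\theta$, the partitions which satisfy (2.1) at that one $\theta$ are exactly the Back Door partitions.

**Definition 4** (*Back Door sets and tilings*). A *Back Door set* is a set of covariates which blocks every path from $X$ to $Y$ that begins with an edge into $X$. A *stratum* of the set is an event obtained by fixing the values of its members. A *tiling* is a partition whose cells are strata of Back Door sets, not necessarily the same set for each cell, with $g$ constant on every cell.

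Within a stratum of a Back Door set, conditioning on $X=x$ and setting $X=x$ give $Y$ the same distribution [7]. Every tiling is therefore a Back Door partition. Other Back Door partitions look quite different.

**Example 1** (*A partition which depends on the treatment*). Let $X,C_1,C_2,C_3$ be binary variables without parents, let $Y$ have parents $X,C_1,C_2$, and let $g\equiv1$. Put
$$\begin{aligned}\Lambda_*&=\{X=1,\ C_3=0\}\cup\{X=0,\ C_1=0\},\\ \Lambda_c&=\big(\{X=1,\ C_3=1\}\cup\{X=0,\ C_1=1\}\big)\cap\{C_2=c\},\qquad c=0,1.\end{aligned}$$
The effect is $p=\pi(\Lambda_y\mid X=1)$. The cell $\Lambda_*$ contributes $\pi(\Lambda_*)p$ to (2.1), and the other two together contribute $(1-\pi(\Lambda_*))p$. So this is a Back Door partition. The manipulation changes the probabilities of its cells, so it is not covered by the sufficient conditions of [15].

## 3. The Back Door partitions of a Bayesian Network

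Split each cell into $T_z=\Lambda_z\cap\Lambda_g$ and $U_z=\Lambda_z\setminus\Lambda_g$, and put $r_z=\pi(\Lambda_y\mid T_z)$. Subtracting $\pi(\Lambda_y\cap\Lambda_g)$ from both sides turns (2.1) into
$$\sum_z\pi(U_z)\,r_z=\psi,\qquad\text{where }\ \psi=\sum_{u\notin\Lambda_g}\pi(u)\,\rho_{g(u)}(u_O).\tag{3.1}$$
Only cells with $U_z\ne\emptyset$ contribute. We call these *mixed*.

### 3.1. The form of a single cell

Write $A_z=A(T_z)$. Blocks, and the word *constant*, refer to $T_z$ unless we say otherwise. An *exit* is a member of $A_z$ which either is $Y$, or has a child outside $A_z$ that is an ancestor of $Y$. A block is *active* if it contains a non-constant exit.

**Definition 5** (*Regular cell*). A mixed cell is *regular* if

(i) $A_z$ contains no mediator;

(ii) $g$ takes a single value $x_z$ on the whole cell;

(iii) every $v\in U_z$ has $v_B\in T_B$ for each active block $B$, and agrees with $T_z$ on the outside parents of active blocks and on the constant exits other than $X$.

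The single equation (3.1) constrains each mixed cell separately.

**Lemma 2** (*Regularity*). *Every mixed cell of a Back Door partition is regular.*

For a regular cell we distinguish the following sets of variables.

- The *pinned* variables are the outside parents and constant members of active blocks, together with the constant exits other than $X$. By (iii) they are constant on the whole cell.
- $S_z$ consists of all descendants of two kinds of variable outside $A_z$: the ancestors of $Y$, and the children of non-constant members of active blocks. By Lemma 1(a) it is disjoint from $A_z$.
- The set $R_z$ of *redrawn* variables is the union of $S_z$ and the active blocks. The set $K_z$ of *kept* variables is its complement.

The variable $X$ equals $x_z$ on $T_z$ and differs from $x_z$ on $U_z$. So $X$ lies in $A_z$, is kept, and is not pinned. The definitions and Lemma 1(b) also give:

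**(P1)** Each parent of a kept variable is kept or pinned.

**(P2)** If $V\in S_z$ is an ancestor of $Y$, then each parent of $V$ is $X$, is pinned, belongs to an active block, or is again an ancestor of $Y$ in $S_z$.

**Lemma 3** (*Blocking sets from a cell*). *For a regular cell, any set of covariates which contains the pinned covariates and is disjoint from $S_z$ is a Back Door set.*

### 3.2. How the cells fit together

To each regular cell we attach a weight function on configurations. Put $w_z(u)=0$ unless $u_B\in T_B$ for every active block $B$, and in that case put
$$w_z(u)=\frac{1}{\prod_{B\text{ active}}h_B}\sum_{v\in U_z:\ v_{K_z}=u_{K_z}}\theta_{R_z}(v).\tag{3.2}$$
This is the probability of landing in $U_z$ if we retain the kept values of $u$ and draw the others afresh, with each active block conditioned to lie in $T_B$.

**Theorem 1** (*Characterisation*). *In the setting of Section 2, a partition whose cells all meet $\Lambda_g$ is a Back Door partition if and only if its mixed cells are regular and*
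$$\sum_{z\text{ mixed}:\ x_z=x}w_z(u)=\mathbf 1[g(u)=x]\tag{3.3}$$
*for every configuration $u$, every value $x\ne u_X$, and all positive $\theta$.*

Thus an equation about one event $\Lambda_y$ forces an exact balance at every configuration. The weights form a fractional partition which varies with $\theta$. Letting $\theta$ degenerate makes it an ordinary partition, and this yields our main result.

**Theorem 2** (*Replacement theorem*). *In the setting of Section 2, let $\{\Lambda_z\}$ be a Back Door partition with $m$ mixed cells. Then there is a Back Door partition with at most $m$ cells, each cell $\Lambda'$ of which has the following properties.*

(a) *Membership of $\Lambda'$ depends only on the covariates, and $g$ is constant on $\Lambda'$.*

(b) *$\Lambda'$ is unconfounded: $\pi(\Lambda_y\mid\Lambda_g,\Lambda')$ equals the probability of $\Lambda_y$ given $\Lambda'$ after the manipulation.*

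(c) *$\Lambda'$ lies within one stratum of a Back Door set, and is a union of strata of a possibly larger Back Door set.*

*If $\{\Lambda_z\}$ is observable, then the new partition is observable and the sets in* (c) *can be taken to consist of observed variables.*

Proofs of the results of this section are in Appendix A.

**Example 2** (*Replacing a partition*). In Example 1 there are no active blocks. We have $R_*=\{C_1,C_2,Y\}$ and $R_c=\{C_1,Y\}$. For $u_X=0$ the weights are
$$w_*(u)=\pi(C_1=0),\qquad w_c(u)=\pi(C_1=1)\,\mathbf 1[u_{C_2}=c],$$
and these sum to one. As $\pi(C_1=0)$ tends to $1$ or to $0$ we obtain, respectively, the trivial partition or the partition by $C_2$.

## 4. Events compared with variables

### 4.1. Basic interventions

**Corollary 1.** *Let $g$ be constant. An observable Back Door partition exists if and only if there is a Back Door set of observed variables. In that case the least number of cells in such a partition equals the least number of strata of such a set.*

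**Proof.** The strata of a Back Door set form a Back Door partition. Conversely, apply Theorem 2 to an observable Back Door partition. By (c) an observed Back Door set exists. If every such set has at least $k$ strata, then each new cell contains at most a fraction $1/k$ of the configurations, so there are at least $k$ cells. $\square$

The search over all partitions therefore reduces to a minimum-cost separator problem of the kind solved in [17]. The cost of a variable is the logarithm of its number of states.

### 4.2. Functional manipulations

**Corollary 2.** *For any $g$, an observable Back Door partition exists if and only if there is a tiling by strata of observed Back Door sets.*

**Proof.** Such a tiling is an observable Back Door partition. Conversely, divide each cell given by Theorem 2 into strata, using (c). $\square$

Different tiles may use different sets, and here events do gain something.

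**Example 3** (*Dominoes*). Let $\mathcal G$ consist of the edge $X\to Y$ and the path
$$X\leftarrow H_0\to W_1\leftarrow H_1\to\cdots\to W_n\leftarrow H_n\to Y,$$
where the $H_i$ are hidden and the $W_i$ are observed binary tests. The observed Back Door sets are the proper subsets of $\{W_1,\dots,W_n\}$. Their strata are the faces of positive dimension of the cube $\{0,1\}^n$, and each such face can be divided into edges. Hence an observable Back Door partition exists exactly when every level set of $g$ has a perfect matching by edges of the cube.

Take $n=3$, and treat when most of the tests are positive. The level set $\{110,101,011,111\}$ has no perfect matching. No observable partition works, however it uses $X$ and $Y$.

Now take $n=4$, with the same rule and ties decided by $W_1$. The treated set is the disjoint union of the four edges
$$*111,\qquad 110*,\qquad 1{*}10,\qquad 10{*}1,$$
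and interchanging $0$ and $1$ tiles the untreated set. (This tiling is known from decision tree complexity [10,6].) So eight cells identify the effect, although no observed Back Door set contains the arguments of the rule. This is consistent with the completeness of Tian's method for treatment rules [16], which is proved in [11] for the class of all rules with given arguments.

### 4.3. Precision

Suppose that we estimate the effect by substituting the frequencies from $N$ independent observations into (2.1). Write $\sigma^2/N$ for the asymptotic variance.

**Corollary 3.** *The partition by the values of $O$ and of $g$ is a Back Door partition. At every positive $\theta$ it minimises $\sigma^2$ among all Back Door partitions.*

A proof is in Appendix A. This partition is observable when $O$ is observed. For constant $g$ it consists of the strata of the optimal set of [5,9], so that set remains optimal even against partitions which use the treatment, the mediators or the outcome. For a rule with arguments $W$, it is strictly better than adjusting for $O\cup W$ whenever $\pi(\Lambda_g\mid O,W)$ varies within one of its cells.

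## 5. Discussion

On the CEG of a BN, and for the manipulations considered here, events affected by the treatment contribute nothing to the Back Door formula. The additional effects that partitions identify come from the manipulation itself, which may consult different variables for different individuals.

The restriction to BNs matters. In Example 4 of [15], whose CEG has context-specific structure, the three cells $\{B=1\}$, $\{B=0,Y=1\}$ and $\{B=0,Y=2\}$ reproduce the expression derived there for the effect. They therefore form a Back Door partition with $Y$ constant on two mixed cells, which Lemma 2 rules out for a BN. It would be useful to know which additional colourings preserve Theorem 2.

We have not treated stochastic manipulations, manipulations of several variables, or Front Door partitions. Nor have we found the most precise observable partition when part of $O$ is hidden.

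## Appendix A

A *script* $\xi$ is a value of $\theta$ which gives probability one to a single edge at every stage. It generates one configuration $v$, and $\pi(\Lambda)=\mathbf 1[v\in\Lambda]$ at $\xi$. A table is *constant at $s$* if it selects $s$ at all its stages.

A polynomial of degree at most one in each stage is determined by its values at scripts. So if it involves a stage, it differs at some pair of scripts which differ only at that stage.

**Proof of Lemma 1.** Scale the irreducible factors to equal $1$ at one script generating a member of $T$. As they involve disjoint tables, each then takes only the values $0$ and $1$ at scripts. Call a script *good* if it generates a member of $T$. This holds exactly when every factor equals $1$, which is a separate condition on the tables of each block.

Let $V$ belong to a block $B$, and let $(V,a)$ be a stage involved in its factor. There is a choice of tables for $B$ at which the factor is $1$, but becomes $0$ after a change at $(V,a)$ alone. Consequently:

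$(*)$ every good script which includes this choice gives the parents of $V$ the values $a$.

The table of a variable outside $A(T)$ can be made constant at any value without spoiling a good script. Such a variable is therefore not constant on $T$, and by $(*)$ it is not a parent of $V$. This proves (a).

We show by induction in topological order that, among good scripts, the value of $V\in B$ depends only on the tables of $B$. Let $P$ be a parent of $V$ in another block. By induction its value depends only on the tables of that block, so by $(*)$ it equals $a_P$ for every good script. The remaining parents of $V$ lie in $B$, which completes the induction. This also proves (b).

At the script constant at $v$, the factor belonging to $B$ depends only on $v_B$, and equals $1$ if $v_B\in T_B$. This gives the description of $T$ in (c). Summing out the variables outside $A(T)$ gives $\pi(T)=\prod_Bh_B$. As $h_B$ involves only the tables of $B$, it is the factor belonging to $B$.

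For (d), the scale of $h_B$ is fixed by its taking the values $0$ and $1$ at scripts. The tables it involves give $B$, the stages it involves give the values of the outside parents, and its values at constant tables give $T_B$. If $\sum c_t\theta_B(t)=h_Bq$, comparison of degrees in each table shows that $q$ is a scalar. Evaluation at the tables constant at $t$ gives $c_t=q$. $\square$

**Proof of Lemma 2.** Fix $v\in U_z$. As positive $\theta$ tends to a script $\xi$ generating $v$, we have $\pi(U_z)\to1$, while the other terms on the left of (3.1) tend to zero. Hence
$$r_z\to\psi(\xi).\tag{A.1}$$
Here $\psi(\xi)$ indicates whether $Y=y$ when $\xi$ is run with $X$ overwritten by $g(v)$.

For each variable choose $\bar v_V\ne v_V$, so that exactly one of $v_Y,\bar v_Y$ is $y$. Given a directed path $V_0\to\cdots\to V_k=Y$ with $k\ge1$, and a value $t\neq v_{V_0}$, define the *relay with trigger $t$* as follows:

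- $V_1$ takes the value $\bar v_{V_1}$ if $V_0=t$, and $v_{V_1}$ otherwise;
- each later $V_i$ takes $\bar v_{V_i}$ if $V_{i-1}=\bar v_{V_{i-1}}$, and $v_{V_i}$ otherwise.

Under these tables $Y=\bar v_Y$ exactly when $V_0=t$. Making all other tables constant at $v$ gives a *relay script*, which generates $v$.

The script constant at $v$, and a relay script from $X$ with trigger $g(v)$, give different values of $\psi$. By (A.1), $r_z$ is not identically $0$ or $1$. So $T_z$ meets both $\Lambda_y$ and its complement.

*Step 1: active blocks.* Let $B$ be active, with non-constant exit $D$. Let $I$ be the set of indices $j$ for which $h_B$ divides $\pi(T_j)$. Write $\pi(T_j)=h_Bq_j$ for $j\in I$, and put $q=\prod_{j\in I}q_j$. By Lemma 1(d), $B$ is a block of each such $T_j$, with the same $T_B$, and $q$ involves no table of $B$. The other terms of (3.1) have denominators prime to $h_B$, and $\psi$ is a polynomial. Hence
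$$h_B\ \text{ divides }\ \sum_{j\in I}\pi(U_j)\,\pi(T_j\cap\Lambda_y)\,q/q_j.\tag{A.2}$$

Suppose $D\ne Y$. Take a directed path from $D$ to $Y$ whose later vertices lie outside $A_z$. Since $D$ is non-constant on every $T_j$ with $j\in I$, Lemma 1(a),(b) shows that these vertices lie outside every such $A_j$. Substitute into (A.2) the relay tables for this path, with a trigger $t\ne v_D$ which $D$ takes on $T_z$. This leaves $h_B$ and the $q_j$ unchanged. If $D=Y$, make no substitution.

In either case $\pi(T_j\cap\Lambda_y)$ is now $Nq_j$. Here $N$ is the sum of $\theta_B$ over a non-empty proper subset of $T_B$, and is the same for all $j\in I$. By Lemma 1(d), $h_B$ does not divide $N$. Being irreducible, it divides
$$Q=\pi\Big(\bigcup_{j\in I}U_j\Big),$$
taken after the substitution. So $Q=h_BQ'$, and by degrees $Q'$ involves no table of $B$.

Make all the remaining tables constant at $v$. Then $Q=1$, so $h_B=Q'=1$, and $v_B\in T_B$.

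Now let $P$ be an outside parent of $B$, with child $V\in B$, and let $(V,a)$ be a stage involved in $h_B$. Alter the tables of $B$ so that a change at $(V,a)$ changes $h_B$. As $Q'$ remains $1$, this change also changes $Q$, so the script reaches $(V,a)$. The table of $P$ is still constant at $v_P$. Hence $v_P=a_P$, which is the value of $P$ on $T_z$.

*Step 2: the value of $r_z$ at a script.* Given $T_z$, the blocks are independent with distributions $\theta_B/h_B$, and the other variables follow their tables. The outcome depends on $A_z$ only through the exits. So $r_z$ is a polynomial divided by the product of the active $h_B$.

Let $\xi$ generate $v$. By Step 1, each active $h_B$ equals $1$ at $\xi$, and $\theta_B/h_B$ is concentrated there on $v_B$. Thus $r_z$ is continuous at $\xi$, and (A.1) says that the following two runs agree on whether $Y=y$.

(R1) Run $\xi$ with $X$ overwritten by $g(v)$.

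(R2) Give the constant exits their values on $T_z$, give the other exits their values in $v$, and run $\xi$ on the ancestors of $Y$ outside $A_z$.

If $Y\in A_z$, the result of (R2) is the same for all such $\xi$, whereas that of (R1) is not. So $Y\notin A_z$. On the other hand $X\in A_z$ by Lemma 1(c), since changing $X$ alone takes a member of $T_z$ out of $\Lambda_g$.

*Step 3: the remaining conditions.* Suppose that a constant exit $D\ne X$ has value $t\ne v_D$ on $T_z$. Use a relay script from $D$, along a path outside $A_z$, with trigger $t$. Then (R1) gives $v_Y$ and (R2) gives $\bar v_Y$, a contradiction. Together with Step 1 this proves (iii).

Finally take any directed path from $X$ to $Y$, and use its relay script with trigger $g(v)$. Then (R1) gives $\bar v_Y$. The last vertex $D$ of the path in $A_z$ is an exit. If $D\ne X$, then (R2) sets $D=v_D$ and gives $v_Y$. So $D=X$, which proves (i). For (R2) to give $\bar v_Y$, it must set $X$ to $g(v)\ne v_X$. Hence $X$ is constant on $T_z$ with value $g(v)$. As $v\in U_z$ was arbitrary, (ii) follows. $\square$

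**Proof of Lemma 3.** Let $Z$ be such a set. Suppose that a path from $X$ to $Y$, beginning with an edge into $X$, is open given $Z$. Since $S_z$ contains the descendants of its members and is disjoint from $Z$, it contains no collider of the path. The path therefore enters $S_z$ along a forward edge, from some vertex $D\ne X$, and is directed from there to $Y$. So $D$ is an exit and a non-collider.

If $D$ is constant, it is pinned. Otherwise it lies in an active block $B$. Followed back towards $X$, the path leaves $B$ along an edge with neither end in $S_z$. The tail of this edge is either an outside parent of $B$, or a member of $B$ with a child outside $B\cup S_z$. In the second case it is constant, by Lemma 1(b) and the definition of $S_z$.

In every case the path has a pinned non-collider. Like any vertex of an open path, this is an ancestor of $X$, of $Y$ or of a member of $Z$. It is neither $X$ nor a mediator, so it is a covariate. It therefore belongs to $Z$ and blocks the path. $\square$

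**Lemma 4** (*Redrawing*). *For a regular cell,*
$$r_z=\sum_o\pi(O=o\mid T_z)\,\rho_{x_z}(o),\qquad \sum_{u:\,u_O=o}\pi(u)\,w_z(u)=\pi(U_z)\,\pi(O=o\mid T_z).$$

**Proof.** The first equation holds because $T_z$ is determined by $A_z$, which contains no descendant of a mediator.

If $v$ contributes to $w_z(u)$, then $\theta_{K_z}(u)=\theta_{K_z}(v)$ by (P1). Its contribution to $\pi(u)w_z(u)$ is therefore
$$\pi(v)\cdot\theta_{R_z}(u)\Big/\prod_{B\text{ active}}h_B.$$
For fixed $v$, the second factor is the distribution obtained by drawing the active blocks from $\theta_B/h_B$, and then drawing $S_z$ from its tables. By (P2), the covariates in $O$ are generated from the pinned values, the active blocks and the tables of $S_z$ alone. So they have the same distribution as they do given $T_z$. Summing over $v\in U_z$ gives the second equation. $\square$

**Proof of Theorem 1.** By Lemma 2 we may assume that the mixed cells are regular. Let $\delta_x(u)$ be the left side of (3.3) minus the right side. Since $w_z(u)=0$ when $u_X=x_z$, Lemma 4 shows that (3.1) is equivalent to
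$$\sum_u\ \sum_{x\ne u_X}\pi(u)\,\delta_x(u)\,\rho_x(u_O)=0.\tag{A.3}$$
This proves sufficiency.

For necessity, fix a value $x'$ and make the table of $X$ constant at $x'$. This table does not occur in any $\delta_x$. All configurations below have $X=x'$, and we must deduce from (A.3) that $\delta_x=0$ for every $x\ne x'$. We expand the $\delta_x$ in a normal form, and then isolate an extreme term.

*Step 1: a normal form.* By (3.2), each $\delta_x$ is a sum of *terms*
$$d(u)\;\theta_S(v)\prod_{B\in\mathcal B}\frac{\theta_B(v)}{h_B},\tag{A.4}$$
where $d$ does not involve $\theta$. A configuration $v\in U_z$ gives a term in which $S=S_z$, $\mathcal B$ is the family of active blocks, and $d$ indicates that $u_{K_z}=v_{K_z}$ and that $u_B\in T_B$ for each $B\in\mathcal B$. The term $-\mathbf 1[g(u)=x]$ has $S$ and $\mathcal B$ empty. We identify two blocks when they have the same $h_B$.

For any term, let $S^*$ consist of all descendants of the following variables: the mediators, the ancestors of $Y$ in $S$, and the children outside $B$ of non-constant members of each $B\in\mathcal B$. For the terms from $U_z$ we have $S^*=S_z$. All our terms have these properties.

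**(N1)** $S^*$ contains neither $X$ nor any member of a block in $\mathcal B$. Each member of $S$ which is not an ancestor of $Y$ has a parent in $S$, or a non-constant parent in one of these blocks. In particular $S\subseteq S^*$.

**(N2)** $d(u)$ does not depend on $u_{S^*}$. For $B\in\mathcal B$ it depends on $u_B$ only by vanishing when $u_B\notin T_B$. It vanishes unless $u$ agrees with $v$ on all parents of $S\cup\bigcup\mathcal B$ lying outside that set.

Choose a *baseline* value for each variable, taking $y$ for $Y$, and a baseline element of each $T_B$. We rewrite the terms using two rules.

- Suppose $V\in S$ has no child in $S$, and $v_V$ is the baseline. Replace $\theta_V(v)$ by one minus the other probabilities at its stage.
- Suppose no non-constant member of $B\in\mathcal B$ has a child in $S$, and $v_B$ is the baseline. Replace $\theta_B(v)/h_B$ by one minus the sum of $\theta_B(t)/h_B$ over the other $t\in T_B$.

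Each rule produces one term with $V$ or $B$ removed, and further terms in which it has a non-baseline value. No other factor changes, $d$ is unchanged, and $S^*$ can only shrink. So (N1) and (N2) persist. In particular, when $B$ is removed, $d$ still forces agreement on its constant members. The rewriting terminates, and then:

**(N3)** Each member of $S$ with no child in $S$ has a non-baseline value in $v$. So does each $B\in\mathcal B$ none of whose non-constant members has a child in $S$.

Collect terms with the same $x$, $S$, $\mathcal B$ and the same factors in (A.4), adding their functions $d$. Discard those with $d=0$. It suffices to show that no term remains.

Suppose that some do. Choose one, $\tau_0$, with $\mathcal B$ maximal under inclusion. Among the terms with this $\mathcal B$, require the set of ancestors of $Y$ in $S$ to be maximal. Subject to that choice, require $S$ to be maximal. From now on $x,S,S^*,\mathcal B,v,d$ refer to $\tau_0$, and the data of other terms $\tau$ carry a label. Choose $u$ with $d(u)\ne0$. By (N2) we may take $u$ to agree with $v$ on $S$, on the blocks in $\mathcal B$, and on all their parents.

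A term $\tau$ contributes to (A.3) the expression (A.4) with $d_\tau(u)$ replaced by
$$F_\tau=\sum_{u'}\pi(u')\,d_\tau(u')\,\rho_{x_\tau}(u'_O).$$
By (N2) we can sum out of $\pi(u')$ the descendants of the mediators, and the members of $S^*_\tau$ which are not ancestors of $Y$. Expanding $\rho_{x_\tau}$ then restores one factor for each mediator. Thus $F_\tau$ is a sum of products of table entries, weighted by $d_\tau$, in which $Y=y$ and the mediators read $X$ as $x_\tau$. It has degree at most one in each table. It does not involve the tables of those members of $S_\tau^*$ which are not ancestors of $Y$.

*Step 2: isolating the blocks.* Take $B\in\mathcal B$. The terms of (A.3) without $B$ have denominators prime to $h_B$. So the sum of the terms with $B$, after multiplication by $h_B$, has numerator divisible by $h_B$. Its denominator involves no table of $B$, because the blocks within a term are disjoint. This sum therefore vanishes whenever the tables of $B$ are given real values, not necessarily positive, with $h_B=0$.

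Each such substitution leaves an identity in the other tables, and we repeat the argument with the next block of $\mathcal B$. By maximality of $\mathcal B$ we arrive at
$$\sum_{\tau:\ \mathcal B_\tau=\mathcal B}F_\tau\;\theta_{S_\tau}(v^\tau)\prod_{B\in\mathcal B}\theta_B(v^\tau)=0\tag{A.5}$$
whenever $h_B=0$ for all $B\in\mathcal B$. The tables outside these blocks are still free. If $\mathcal B$ is empty, (A.5) is just (A.3).

*Step 3: isolating the other factors.* Let $J$ be the set of ancestors of $Y$ in $S^*$. It contains the mediators, and each of its members other than $Y$ has a child in $J$.

To *differentiate at* a stage of $V$ will mean to take the derivative in the direction which raises the probability of $u_V$ and lowers that of the baseline. If $u_V$ is the baseline, we lower one fixed other value instead. Differentiate (A.5)

- once for each $V\in S$, at the stage used by $u$;
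- once for each $V\in J$, at the stage used by $u$ with $X$ changed to $x$.

The table of each $V\in S\cap J$ is differentiated twice, which annihilates $\tau$ unless $V\in S_\tau$. By maximality, a surviving term has the same ancestors of $Y$ in $S_\tau$ as $\tau_0$ has in $S$, and so $S^*_\tau=S^*$. Then $F_\tau$ does not involve the tables of $S\setminus J$. Survival thus requires $S\subseteq S_\tau$, and maximality gives $S_\tau=S$.

For $V\in S\cap J$ one derivative must fall on $\theta_S(v^\tau)$ and the other on $F_\tau$. If $X$ is not a parent of $V$, the two derivatives coincide. If it is, their allocation is forced, since $\theta_S(v^\tau)$ reads $X$ as $x'$ and the table of $V$ in $F_\tau$ does not. So, up to a power of two common to all terms, the first list of derivatives acts on $\theta_S(v^\tau)$ and the second on $F_\tau$.

The first list gives zero unless $v^\tau$ uses the same stages as $v$ on $S$. This fixes the values of those members of $S$ which have a child in $S$. By (N3), the directions of differentiation fix the values of the others. So the result is $1$ if $\theta_S(v^\tau)$ has the same factors as $\theta_S(v)$, and $0$ otherwise.

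The second list gives zero unless $x_\tau=x$, since some mediator is a child of $X$. It selects the products in $F_\tau$ which agree with $u$ on the parents of $J$ other than $X$, and hence on $J\setminus\{Y\}$. Each factor for $J\setminus\{Y\}$ has derivative $1$. The factor for $Y$ has derivative $\pm1$, with a common sign, because $y$ is its baseline.

Now make the remaining tables outside $S^*$ and the blocks constant at $u$. By (N2), the derivative of $F_\tau$ becomes $\pm d_\tau(u)\prod_BN_B$. Here $N_B$ is the sum of $\theta_B(t)$ over those $t\in T_B$ which agree with $u$ on the parents of $J$. This subset of $T_B$ contains $u_B$. It is proper, because $B$ has a non-constant member with a child in $J$. So $h_B$ does not divide $N_B$. We have shown that
$$\sum_{\tau\text{ surviving}}d_\tau(u)\prod_{B\in\mathcal B}N_B\,\theta_B(v^\tau)=0\tag{A.6}$$
whenever all the $h_B$ vanish.

*Step 4: linear independence.* The surviving terms include $\tau_0$. Since like terms were collected, they have distinct tuples $(v^\tau_B)_{B\in\mathcal B}$.

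For each $B$ the values $v_B^\tau$ lie in a proper subset $T'_B$ of $T_B$. Indeed, if a non-constant member of $B$ has a child in $S$, its value is the same in all surviving terms. Otherwise the baseline is excluded by (N3).

The polynomials $N_B\theta_B(t)$, $t\in T'_B$, are linearly independent as functions on the real zeros of $h_B$. To see this, write $h_B=\alpha\phi+\beta$, where $\phi$ is one free parameter and $\alpha\ne0$ and $\beta$ do not involve $\phi$. For any polynomial $f$, division gives $\alpha^kf=qh_B+f_0$ with $f_0$ free of $\phi$. If $f$ vanishes on the real zeros of $h_B$, then $f_0$ vanishes wherever $\alpha\neq0$. So $f_0=0$, and $h_B$ divides $f$. Apply this to $f=N_B\sum_{t\in T'_B}c_t\theta_B(t)$. By Lemma 1(d) the coefficients, extended by zero to $T_B$, are all equal, and hence all zero.

The blocks have disjoint tables, so the products in (A.6) are linearly independent on the product of these zero sets. Hence $d(u)=0$, contrary to the choice of $u$. $\square$

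**Proof of Theorem 2.** Take $\theta_V(s\mid a)$ proportional to $\varepsilon^{n(V,s)}$, independently of $a$, where the $n(V,s)$ are distinct powers of two. Distinct configurations of $R_z$ then have distinct total exponents. As $\varepsilon\to0$, the redrawing distribution in (3.2) concentrates on a single configuration $e_z$ of $R_z$, which does not depend on $u$. So $w_z(u)$ tends to the indicator of the conditions
$$u_B\in T_B\ \text{ for every active }B,\qquad (u_{K_z},e_z)\in U_z.\tag{A.7}$$

For each $x$, fix values $f_x$ for all the descendants of $X$, with $X\ne x$. For a mixed cell, let $\Lambda'_z$ consist of the configurations whose covariates, completed by $f_{x_z}$, satisfy (A.7). Taking the limit in (3.3) shows that the sets $\Lambda'_z$ with $x_z=x$ are disjoint and have union $\{g=x\}$. Discarding empty sets gives a partition with at most $m$ cells which satisfies (a).

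The event $\Lambda'_z$ imposes one condition on the kept covariates and a separate condition on the covariates in active blocks. It fixes the pinned covariates. Consider the joint distribution of $X$ and the covariates on this event, and sum out the members of $S_z$ which are not ancestors of $Y$. By (P1) and (P2), with the pinned values substituted, what remains is a function of kept variables times a function of redrawn variables.

Now $X$ is kept, and each member of $O$ is pinned or redrawn. So $X$ and $O$ are independent given $\Lambda_z'$, and
$$\pi(\Lambda_y\mid\Lambda_g,\Lambda'_z)=\sum_o\pi(O=o\mid\Lambda'_z)\,\rho_{x_z}(o).$$
This is (b). The manipulation does not change $\pi(\Lambda'_z)$, so (2.1) follows.

For (c), apply Lemma 3 to the set of pinned covariates, and to the set of all covariates outside $S_z$.

If the original partition is observable, changing a hidden variable preserves $T_z$ and $U_z$, and hence also each $T_B$. So no hidden variable is pinned, and (A.7) does not depend on hidden variables. The larger set may then be taken to be the observed covariates outside $S_z$. $\square$

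**Proof of Corollary 3.** Let $\Gamma$ range over the non-empty events $\{O=o,\ g=x\}$, and put $\rho_\Gamma=\rho_x(o)$. Then $\pi(\Lambda_y\mid\Lambda_g,\Gamma)=\rho_\Gamma$, so these events form a Back Door partition.

Take any Back Door partition, write $p$ for the effect, and put $k_z=\pi(\Lambda_z)/\pi(T_z)$. By the delta method, $\sigma^2$ is the variance of the function which on $\Lambda_z$ equals
$$r_z-p+k_z\mathbf 1_{\Lambda_g}(\mathbf 1_{\Lambda_y}-r_z).$$
This gives
$$\sigma^2=p(1-p)+\sum_z\pi(T_z)\,r_z(1-r_z)\,k_z(k_z-1).$$
Cells which are not mixed have $k_z=1$. For the others, Lemma 4 and the concavity of $r(1-r)$ give
$$\sigma^2\ge p(1-p)+\sum_\Gamma\rho_\Gamma(1-\rho_\Gamma)\sum_z\pi(T_z\cap\Gamma)\,k_z(k_z-1).\tag{A.8}$$

Multiply (3.3) by $\pi(u)$, and sum over $u$ with $u_O=o$ and $u_X\ne x$. By Lemma 4,
$$\sum_z\pi(T_z\cap\Gamma)(k_z-1)=\pi(\Gamma\setminus\Lambda_g).$$
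So the mean of the $k_z$, with weights proportional to $\pi(T_z\cap\Gamma)$, is $k_\Gamma=\pi(\Gamma)/\pi(\Gamma\cap\Lambda_g)$. By Jensen's inequality the inner sum in (A.8) is at least $\pi(\Gamma\cap\Lambda_g)k_\Gamma(k_\Gamma-1)$, and strictly more unless the $k_z$ with positive weight are all equal. The resulting lower bound is the value of $\sigma^2$ for the partition $\{\Gamma\}$. $\square$
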